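\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\S{\mathcal{S}}
\def\Err{\mathcal{E}}

\begin{document}

\title{An Elementary Proof of the Limits of Sequential Testing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the lower bound of Malloy and Nowak for sequential recovery of a sparse support of size $s$: if the average number of measurements per dimension stays a constant factor below $D(f_0\|f_1)^{-1}\log s$, the probability of error tends to one. The proof uses no sequential analysis. Markov's inequality reduces the problem to a fixed sample size, and the weak law of large numbers finishes it. A counting step extends the bound to procedures that treat the components jointly. The companion theorems on sequential thresholding and non-sequential testing follow by the same comparison of densities.
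\end{abstract}

\section{Introduction}
Sparse support recovery asks for the few anomalous sources among many noisy ones. An unknown set $\S\subset\{1,\dots,n\}$ has $s\ll n$ elements, and the measurements of component $i$ are independent variables
\begin{equation}\label{eq:model}
y_{i,j}\sim\begin{cases} f_0 & i\notin\S\\ f_1 & i\in\S\end{cases}
\qquad j=1,2,\dots
\end{equation}
The task is to name $\S$ exactly, using on average $m$ measurements per component. A \emph{non-sequential} procedure takes $m$ of each. A \emph{sequential} procedure lets the data decide when to stop.

Malloy and Nowak \cite{MN} gave the three conditions in Table~\ref{tab}. Their main theorem is the lower bound for sequential procedures, which they deduce from Wald's inequality for the expected length of a sequential test \cite{Wald}. An approximate derivation appears in \cite{MNisit} and a finite sample version in \cite{MNjournal}. Related bounds for fully adaptive sampling are known for Gaussian noise under Hamming loss \cite{Castro}, for threshold functions of noisy bits \cite{FRPU,WGZW,GLX}, and, up to constant factors, for selecting the best arms of a bandit \cite{SJR,CLQ}.

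The contributions here are \emph{1)} an elementary proof of the sequential lower bound, contained entirely in Lemma~\ref{lem} and Section~\ref{sec:main}, \emph{2)} an extension to procedures that are not coordinate-wise, and \emph{3)} short proofs of the other two theorems of \cite{MN}.

\begin{table}[ht]
\caption{First order conditions on the budget $m$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l|l|l}
\hline\hline
\emph{Non-sequential} & $m<\frac{\log n}{D(f_1\|f_0)}$ & error $\to1$\\ \hline
\emph{Sequential} & $m<\frac{\log s}{D(f_0\|f_1)}$ & error $\to1$\\ \hline
\emph{Sequential thresholding} & $m>\frac{\log(s\log n)}{D(f_0\|f_1)}$ & error $\to0$\\ \hline
\end{tabular}
\end{table}

The idea is as follows. A procedure on a small budget must dismiss a constant fraction of the null components early. An early dismissal rests on a likelihood ratio of at most $s^{\theta}$, with $\theta<1$. Each member of $\S$ is therefore dismissed with probability at least of order $s^{-\theta}$, and among $s$ of them one will be lost.

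The ingredients have precedents. Lemma~\ref{lem} is the standard step behind the converse of Stein's lemma \cite{CT}. Changing measure on the event that few samples are taken is the method of Lai and Robbins \cite{LR}, and is familiar in sequential testing \cite{LT,Tart}. Separating lightly from heavily sampled components goes back to Feige et al.\ \cite{FRPU}. Our observation is that in this problem the crudest such truncation already gives both the sharp constant and error probability tending to one.

\section{Problem Formulation}
Let $f_0$ and $f_1$ be densities of two fixed, distinct distributions with respect to a common measure. Write $D_0=D(f_0\|f_1)$ and $D_1=D(f_1\|f_0)$ for the Kullback--Leibler divergences, with natural logarithms and $1/\infty=0$. Limits are taken as $n\to\infty$, with $1\le s=o(n)$. The error event of an estimate $\hat\S$ is $\Err=\{\hat\S\neq\S\}$.

We regard the whole array \eqref{eq:model} as drawn in advance, one row per component, whether or not its entries are read. For a single row $y_1,y_2,\dots$, let $\P_0$ and $\P_1$ be the two possible laws, and set
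\[
t^{(k)}=\frac1k\sum_{j=1}^k\log\frac{f_1(y_j)}{f_0(y_j)}.
\]
By the weak law of large numbers, $t^{(k)}$ tends in probability to $-D_0$ under $\P_0$ and to $D_1$ under $\P_1$.

\subsection{Measurement Procedures}
The theorems of \cite{MN} concern the following procedures.

\begin{definition}
\emph{Coordinate-wise sequential procedure.} One test is applied separately to every row. It reads entries in order, uses those already read to decide whether to go on, and after $N$ entries either retains the component in $\hat\S$ or discards it. The test may depend on $n,s,f_0,f_1$, and may be randomized independently across rows.
\end{definition}

\begin{definition}
\emph{Non-sequential procedure.} The special case in which $N=m$ always.
\end{definition}

Let $\alpha=\P_0(\text{retain})$ and $\beta=\P_1(\text{discard})$. The rows are independent, so
\begin{equation}\label{eq:product}
1-\P(\Err)=(1-\alpha)^{n-s}(1-\beta)^s .
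\end{equation}

\subsection{Measurement Budget}
With $N_i$ the number of entries read from row $i$, the budget is
\begin{equation}\label{eq:budget}
\E\Big[\sum_{i=1}^n N_i\Big]\le nm .
\end{equation}

\subsection{Comparing the Two Distributions}
\begin{lem}\label{lem}
\emph{Fixed sample comparison.} For each $d>D_0$ there are numbers $\eta_k\to0$ such that every event $A$ determined by $y_1,\dots,y_k$ satisfies
\[
\P_0(A)\le e^{kd}\,\P_1(A)+\eta_k .
\]
The event may also depend on auxiliary variables that are independent of the row and have the same law under both hypotheses. The same holds with the indices $0$ and $1$ exchanged.
\end{lem}
\begin{proof}
Put $\eta_k=\P_0(t^{(k)}<-d)$, which tends to zero by the weak law. On the part of $A$ where $t^{(k)}\ge-d$, integrate the inequality $\prod_{j\le k}f_0(y_j)\le e^{kd}\prod_{j\le k}f_1(y_j)$.
\end{proof}

\section{Sequential Thresholding}
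We first record the positive result. The argument is that of \cite{MN}, with a direct bound in place of the Chernoff--Stein lemma. The lower bounds do not depend on it.

\subsection{Details of the Procedure}
Sequential thresholding \cite{MNisit,MN} has a parameter $\rho\in[1/2,1)$ and makes $K=\lceil\log n\rceil$ passes. Each pass takes $b=\lfloor\rho m\rfloor$ fresh measurements of every remaining component, and discards the component if these give $t^{(b)}\le\gamma$. Here $\gamma$ is the least value with $\P_0(t^{(b)}\le\gamma)\ge\rho$. The components that survive all passes form $\hat\S$.

\subsection{Ability of Sequential Thresholding}
\begin{thm}\label{thm:st}
\emph{Ability of sequential thresholding.} If
\begin{equation}\label{eq:st}
\liminf_{n\to\infty}\frac{m}{\log(s\log n)}>\frac1{D_0},
\end{equation}
then $\P(\Err)\to0$ for every fixed $\rho$ close enough to $1$.
\end{thm}
\begin{proof}
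Take $\rho\ge2/3$ close enough to $1$ that, for some $d\in(0,D_0)$ and $\epsilon>0$, we have $bd\ge(1+\epsilon)\log(s\log n)$ for large $n$. Then $b\to\infty$, so the weak law gives $\gamma\le-d$ eventually. Where $t^{(b)}\le-d$ we have $\prod f_1(y_j)\le e^{-bd}\prod f_0(y_j)$. A pass therefore discards a member of $\S$ with probability at most $e^{-bd}$. It keeps a null component with probability at most $1/3$. Hence
\begin{align*}
\P(\Err)&\le n3^{-K}+sKe^{-bd}\\
&\le n^{1-\log3}+2(s\log n)^{-\epsilon}\to0 .\qedhere
\end{align*}
\end{proof}

A null component takes part in at most $1/\rho$ passes on average, so the expected cost is at most $m(n+sK)$. This is $(1+o(1))nm$ when $s\log n=o(n)$, the condition that the budget calculation in \cite{MN} also needs. As \eqref{eq:st} is strict, one can then lower $m$ by a small fixed proportion and meet \eqref{eq:budget} exactly.

\section{Lower Bound on Sequential Procedures}
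This section proves the main theorem, extends it, and compares the proof with the original.

\subsection{Limitation of Sequential Procedures}\label{sec:main}
The regime is $s\to\infty$ and $s=o(n)$. Both conditions are used in the limit that concludes the proof in \cite{MN}.

\begin{thm}\label{thm:main}
\emph{Limitation of sequential testing.} Suppose $s\to\infty$ and
\begin{equation}\label{eq:hyp}
\limsup_{n\to\infty}\frac{m}{\log s}<\frac1{D_0}.
\end{equation}
Then every coordinate-wise sequential procedure obeying \eqref{eq:budget} has $\P(\Err)\to1$.
\end{thm}
\begin{proof}
Choose $\theta<1$ and $d>D_0$ with $\limsup m/\log s<\theta/d$, and put $k=\lfloor(\theta/d)\log s\rfloor$. Then $k\to\infty$ and $e^{kd}\le s^\theta$. Since $s=o(n)$, there is a $\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:slack}
\frac{nm}{(n-s)(k+1)}\le1-2\delta .
\end{equation}
The budget gives $\E_0[N]\le nm/(n-s)$, so $\P_0(N\le k)\ge2\delta$ by Markov's inequality.

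Let $A$ be the event that the test discards the component after at most $k$ measurements. It involves no entry beyond $y_k$, so Lemma~\ref{lem} gives
\[
2\delta-\alpha\le\P_0(A)\le s^\theta\,\P_1(A)+\eta_k\le s^\theta\beta+\eta_k .
\]
Thus $\alpha+s^\theta\beta\ge\delta$ for large $n$. By \eqref{eq:product} and $n-s\ge s^{1-\theta}$,
\[
1-\P(\Err)\le e^{-(n-s)\alpha-s\beta}\le e^{-\delta s^{1-\theta}}\to0 .\qedhere
\]
\end{proof}

\subsection{Procedures That Are Not Coordinate-wise}
A \emph{general} procedure chooses the next row to read, the time to halt, and the output $\hat\S$ from all the data seen so far and a random seed. We require \eqref{eq:budget} for every support of size $s$. Such a procedure could simply guess one particular set, so we consider its probability of success $\bar p$ when $\S$ is uniform among sets of size $s$. For coordinate-wise procedures, $\bar p=1-\P(\Err)$ for every $\S$.

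The product formula \eqref{eq:product} is no longer available. We replace it by a count over supports with one extra element. Supports of neighboring sizes are also compared by Castro \cite{Castro} and, in a closely related averaging argument for group testing, by Scarlett \cite{Scarlett}.

\begin{thm}\label{thm:gen}
\emph{Limitation of general procedures.} Suppose $s\to\infty$ and \eqref{eq:hyp} holds, and let $r=D_0\limsup m/\log s<1$. Every general procedure has $\limsup\bar p\le r$. Moreover, $\bar p\to0$ in each of the following cases:
\begin{enumerate}
\item each $N_i$ is determined by row $i$ and randomness private to that row, under a rule that may vary with $i$;
\item $\sum_iN_i\le nm$ with probability one.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\theta,d,k,\delta$ as in the previous proof, and write $\P_T$ for the law of the array when the support is $T$. Fix a set $S$ of size $s$ and $i\notin S$. The event that the procedure halts with $\hat\S=S$ and $N_i\le k$ depends on row $i$ only through its first $k$ entries. Lemma~\ref{lem}, with the other rows and the seed as auxiliary variables, gives
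\[
\P_S(\hat\S=S,\ N_i\le k)\le s^\theta\,\P_{S\cup\{i\}}(\hat\S=S)+\eta_k .
\]
The procedure need not halt or obey the budget under $\P_{S\cup\{i\}}$.

Average over all pairs $(S,i)$. Each set $T$ of size $s+1$ equals $S\cup\{i\}$ for exactly $s+1$ pairs, and their events $\{\hat\S=S\}$ are disjoint. The probabilities on the right thus average to at most $1/(s+1)$. If $W$ is the fraction of null components with $N_i\le k$, we obtain, for uniform $\S$,
\begin{equation}\label{eq:count}
\E\big[W\,\mathbf 1\{\hat\S=\S\}\big]\le\frac{s^\theta}{s+1}+\eta_k\to0 .
\end{equation}
Each of the other null components costs at least $k+1$ measurements, so
\begin{equation}\label{eq:W}
1-W\le\frac{\sum_iN_i}{(n-s)(k+1)} .
\end{equation}
By \eqref{eq:count}, $\bar p\le\E[1-W]+o(1)$. By \eqref{eq:W} and the budget, $\limsup\bar p\le rd/(\theta D_0)$. Letting $\theta\uparrow1$ and $d\downarrow D_0$ proves the first claim.

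Inequality \eqref{eq:count} also gives $\bar p\le\P(W<\delta)+o(1)$. In case 1, given $\S$, the variable $W$ is an average of $n-s$ independent indicators, and its mean is at least $2\delta$ by \eqref{eq:slack} and \eqref{eq:W}. Chebyshev's inequality yields $\P(W<\delta)\le1/(4\delta^2(n-s))\to0$. In case 2, \eqref{eq:slack} and \eqref{eq:W} give $W\ge2\delta$ almost surely.
\end{proof}

Case 1 covers every measurement rule allowed by the definitions in \cite{MN}, combined with an arbitrary joint estimator. For general procedures the bound $r$ is best possible. To see this, let $s=\lfloor\sqrt n\rfloor$, $m\sim r\log s/D_0$ and $0<p<r$. With probability $p$, run sequential thresholding on budget $m/p$, and otherwise measure nothing. This obeys \eqref{eq:budget}, and by Theorem~\ref{thm:st} it succeeds with probability at least $p-o(1)$.

\subsection{Comparison With the Proof by Wald's Inequality}
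The proof in \cite{MN} quotes the bound
\[
D_0\,\E_0[N]\ge\alpha\log\frac{\alpha}{1-\beta}+(1-\alpha)\log\frac{1-\alpha}{\beta}.
\]
This rests on a change of measure at an unbounded stopping time, Wald's equation for the stopped log-likelihood ratio, and Jensen's inequality. The nonlinear right side must then be analyzed as $\alpha,\beta\to0$. The proof of Theorem~\ref{thm:main} needs none of these steps. It compares two densities at one fixed sample size, and the resulting constraint $\alpha+s^\theta\beta\ge\delta$ is linear, so it enters \eqref{eq:product} directly. Markov's inequality loses only the constant $\delta$, which the factor $s^{1-\theta}$ absorbs.

That factor also supplies the full conclusion. The argument in \cite{MN} ends with $\alpha>1/(n-s)$ or $\beta>1/s$. By itself this yields only $\P(\Err)\ge1-1/e$, and a further use of the strict inequality in \eqref{eq:hyp} is needed to reach one. The journal version \cite{MNjournal} states $\liminf\P(\Err)>1/5$, under the non-strict form of \eqref{eq:hyp}.

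\section{Limitation of Non-Sequential Methods}
Exchanging the two distributions in Lemma~\ref{lem} gives the last theorem of \cite{MN}, without Chernoff information or tilted distributions. Here $s$ may stay bounded.

\begin{thm}
\emph{Limitation of non-sequential testing.} If
\[
\limsup_{n\to\infty}\frac{m}{\log n}<\frac1{D_1},
\]
then every non-sequential procedure has $\P(\Err)\to1$.
\end{thm}
\begin{proof}
Choose $\theta\in(0,1)$ and $d>D_1$ so that $k=\lfloor(\theta/d)\log n\rfloor\ge m$ for large $n$. The exchanged lemma, applied to the event that the component is retained, gives $1-\beta\le n^\theta\alpha+o(1)$. By \eqref{eq:product}, $s\ge1$ and $xe^{-x}\le1$,
\begin{align*}
1-\P(\Err)&\le(1-\beta)\,e^{-(n-s)\alpha}\\
&\le\frac{n^\theta}{n-s}+o(1)\to0 .\qedhere
\end{align*}
\end{proof}

\section{Conclusion}
The limit $\log s/D(f_0\|f_1)$ on sequential support recovery follows from Markov's inequality and the weak law of large numbers at a single sample size. Below the limit, coordinate-wise procedures succeed with probability exponentially small in a power of $s$. A count over neighboring supports shows that no adaptive procedure is reliable there either.

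\end{document}
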